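\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,stmaryrd}
\usepackage{algorithm,algorithmic,booktabs,parskip}
\usepackage[round]{natbib}
\usepackage{hyperref}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{center}
{\Large Optimal Projection-Free Adaptive Gradients at a Fixed Cost per Iteration}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Combettes, Spiegel, and Pokutta replace each projection in AdaGrad by a fixed number $K$ of Frank-Wolfe steps. Their convergence theorem needs quadratically growing batches, a clipped metric, and the smoothness constant, and its bound gets worse as $K$ grows. We give an algorithm that uses $K$ linear minimizations and $b$ stochastic gradients per iteration, for any fixed $K,b\geq1$, and whose expected error after $T$ iterations is
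\[
 \mathcal{O}\left(\frac{\mathcal{L}}{T^2}+\frac{\mathcal{L}}{KT}+\frac{\mathcal{S}}{\sqrt{bT}}\right).
\]
Each term is optimal in the worst case. The diagonal metric has no clipping bounds, learning rate, or offset, and nothing is required to be known about the smoothness or the noise. The constants $\mathcal{L}$ and $\mathcal{S}$ are at most twice their Euclidean counterparts $LD^2$ and $\sigma D$, and they can be smaller by a polynomial factor in the dimension.
\end{abstract}

\section{Introduction}

We study the minimization of an average of smooth convex functions over a compact convex set $\C\subset\R^n$,
\begin{align}
 \min_{x\in\C}\left\{f(x)\coloneqq\frac1m\sum_{i=1}^mf_i(x)\right\}.\label{pb}
\end{align}
The number $m$ is too large for full passes over the data, so $f$ is accessed through sampled gradients and we look for guarantees that do not depend on $m$. The set $\C$ is accessed through linear minimizations, as in the Frank-Wolfe algorithm (FW) \citep{fw56,jaggi13}.

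\citet{csp20} brought the entry-wise step-sizes of AdaGrad \citep{duchi11,mcmahan10} to this setting. Their algorithm AdaSFW forms the AdaGrad subproblem at each iteration and applies a small fixed number $K$ of FW steps to it. Let $L$ be the smoothness constant, $G$ a bound on the sampled gradients, and $D$ the diameter of $\C$. Their main result \citep[Theorem~3.1]{csp20} is
\begin{align}
 \E[f(x_t)]-\min_\C f\leq\frac{2LD^2(K+1+\kappa)}{t+1}
 \qquad\text{for batch-sizes }b_t=\left(\frac{G(t+2)}{LD}\right)^2,\label{old}
\end{align}
where the learning rate is set from $L$ and the metric is clipped to have condition number at most $\kappa$. This amounts to $\mathcal{O}(1/\epsilon^3)$ stochastic gradients for accuracy $\epsilon$. Moreover, both ingredients of the method, the inner iterations and the metric, enter~\eqref{old} as penalties.

The optimal order $1/\epsilon^2$ is attained by stochastic conditional gradient sliding (SCGS) \citep{lan16}. However, SCGS works in a fixed metric, is tuned from the smoothness and the variance, and solves its subproblems more and more accurately on larger and larger batches. AdaSFW was designed to avoid these long inner loops. We show that they can be avoided with no loss in the rate, while the metric is learned along the way.

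\paragraph{Contributions.} We propose the Averaged-Model Frank-Wolfe algorithm (AMFW) and prove, under the assumptions of~\eqref{old}, that for all $T,K,b\geq1$,
\begin{align}
 \E[f(x_T)]-\min_\C f=\mathcal{O}\left(\frac{\mathcal{L}}{T\min\{K,T\}}+\frac{\mathcal{S}}{\sqrt{bT}}\right).\label{new}
\end{align}
The batch-size $b$ is constant, $\kappa$ has disappeared, and the bound improves with $K$ until it reaches the accelerated rate. To our knowledge, already for $K=b=1$ this is the first single-loop Frank-Wolfe algorithm with rate $\mathcal{O}(LD^2/T+\sigma D/\sqrt T)$ when the noise is only assumed to have variance at most $\sigma^2$. The result also improves on SCGS in total oracle complexity. Without being told the smoothness or the noise, AMFW matches the guarantee of SCGS up to a universal constant on every instance, and it improves that guarantee by a factor $n/\ln n$ on problems with rare features. Lastly, the same algorithm satisfies a bound involving only the variance at a solution.

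\paragraph{Outline.} Section~\ref{sec:prelim} fixes notation and reviews earlier work. Section~\ref{sec:method} explains the method and states the convergence theorems. Section~\ref{sec:example} compares the guarantees on an example, and Section~\ref{sec:final} discusses limitations. The proofs are in Appendix~\ref{apx}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation and definitions}

We fix $x^*\in\argmin_\C f$ and write $\llbracket i,j\rrbracket\coloneqq\{i,\ldots,j\}$. For a matrix $M\succeq0$, let $\|x\|_M^2\coloneqq\langle x,Mx\rangle$ and $D_M\coloneqq\max_{x,y\in\C}\|x-y\|_M$. The algorithm is given the Euclidean diameter $D>0$ of $\C$ and positive numbers $R_j\geq\max_{x,y\in\C}|[x-y]_j|$ for $j\in\llbracket1,n\rrbracket$. An upper bound on the diameter can replace $D$ throughout, and $R_j=D$ is always allowed.

Let $\beta_f(x,y)\coloneqq f(x)-f(y)-\langle\nabla f(y),x-y\rangle\geq0$. We call $\Lambda\succeq0$ a \emph{smoothness matrix} if
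\begin{align}
 \beta_f(x,y)\leq\tfrac12\|x-y\|_\Lambda^2\quad\text{for all }x,y\in\C.\label{smooth}
\end{align}
Thus $LI$ is a smoothness matrix. The estimator $\tilde\nabla f(x)$ is the mean of $\nabla f_i(x)$ over $b$ fresh independent uniform indices. For $P\succ0$, let
\[
 \sigma_P(x)^2\coloneqq\frac1m\sum_{i=1}^m\|\nabla f_i(x)-\nabla f(x)\|_{P^{-1}}^2,\qquad
 \sigma_P\coloneqq\max_{x\in\C}\sigma_P(x),\qquad\sigma\coloneqq\sigma_I\leq G.
\]

We measure the size of a matrix $M\succeq0$ relative to $\C$ by
\begin{align}
 \Omega(M)\coloneqq\min\left\{2\lambda_0D^2+\ln(6n)\sum_{j=1}^n\lambda_jR_j^2\;\middle|\;\lambda\in\R_+^{n+1},\ M\preceq\lambda_0I+\diag(\lambda_1,\ldots,\lambda_n)\right\}.\label{omega}
\end{align}
The function $\Omega$ is monotone, subadditive, and positively homogeneous, and $D_M^2\leq\Omega(M)$. The constants in~\eqref{new} are
\[
 \mathcal{L}\coloneqq\inf\{\Omega(\Lambda)\mid\Lambda\text{ is a smoothness matrix}\},\qquad
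 \mathcal{S}\coloneqq\inf_{P\succ0}\sigma_P\sqrt{\Omega(P)}.
\]
Suppose that $\diag(L_1,\ldots,L_n)$ is a smoothness matrix and that the $j$-th entry of a sampled gradient has variance at most $\sigma_j^2>0$ on $\C$. Taking $P=I$ and $P=\diag(\sigma_j/R_j)$ gives
\begin{align}
 \mathcal{L}\leq\min\left\{2LD^2,\ \ln(6n)\sum_{j=1}^nL_jR_j^2\right\},\qquad
 \mathcal{S}\leq\min\left\{\sqrt2\,\sigma D,\ \sqrt{\ln(6n)}\sum_{j=1}^n\sigma_jR_j\right\}.\label{both}
\end{align}

\subsection{Stochastic Frank-Wolfe algorithms}

Table~\ref{tab} lists guarantees that are independent of $m$. The earlier algorithms in the table all use growing batches. With one sample and one linear minimization per iteration, averaging past gradients gives the rate $\mathcal{O}(T^{-1/3})$ \citep{mokhtari20}; see \citet{chayti26} for a recent extension with the same exponent. Recursive estimators give $T^{-1/2}$ up to logarithms \citep{zhang20,xie20}. Like SPIDER-FW, they estimate the change of a sampled gradient between two points, and the coefficient of their leading term contains $LD^2$ in addition to the noise.

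\begin{table}[h]
\caption{Oracle calls sufficient for expected accuracy $\epsilon$, for small $\epsilon$ and up to universal constants. The last line holds for every $K\leq\sqrt{\mathcal{L}/\epsilon}$, with suitable $T$ and $b$.}
\label{tab}
\centering
\begin{tabular}{lll}
\toprule
\textbf{Algorithm}&\textbf{Linear minimizations}&\textbf{Stochastic gradients}\\
\midrule
SFW \citep{hazan16}&$LD^2/\epsilon$&$G^2LD^4/\epsilon^3$\\
AdaSFW \citep{csp20}&$K(K+\kappa)LD^2/\epsilon$&$(K+\kappa)^3G^2LD^4/\epsilon^3$\\
SPIDER-FW \citep{yurtsever19}&$LD^2/\epsilon$&$(\sigma^2D^2+L^2D^4)/\epsilon^2$\\
SCGS \citep{lan16}&$LD^2/\epsilon$&$\sqrt{LD^2/\epsilon}+\sigma^2D^2/\epsilon^2$\\
AMFW (Theorem~\ref{th:main})&$\mathcal{L}/\epsilon$&$\mathcal{L}/(K\epsilon)+\mathcal{S}^2/\epsilon^2$\\
\bottomrule
\end{tabular}
\end{table}

Sliding methods that adapt to the smoothness were given by \citet{ouyang21} and \citet{takahashi26}. They use exact gradients and scalar step-sizes, and the latter lists stochastic gradients as future work. \citet{yuan26} studies adaptive stochastic conditional gradients for nonconvex objectives.

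\subsection{Adaptive gradient algorithms}

When exact projections are available, adaptive step-sizes can be combined with acceleration. This is done with scalar step-sizes in \citet{rodomanov24a,rodomanov24b} and with entry-wise step-sizes in \citet{joulani20}, \citet{ene21}, and \citet{kovalev25}. Entry-wise quantities such as those in~\eqref{both} come from this line of work, where they can be obtained without the factor $\ln(6n)$. These methods solve each subproblem exactly, whereas $K$ steps of FW only reduce its error by a bounded factor.

\section{Frank-Wolfe on averaged adaptive models}
\label{sec:method}

\subsection{Our approach}

AdaSFW discards its subproblem after $K$ steps and builds a new one from a new batch. Each batch must then be accurate on its own, because linear minimization turns noise into bias. For example, if $\C=[0,1]$, $f_1(x)=2x$, and $f_2(x)=-x$, a single sampled gradient leads to the wrong endpoint half of the time.

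We keep one subproblem for the whole run and let it change slowly. Its linear term and its center are moving averages with a memory of about $1/\rho$ iterations, where $\rho\approx\sqrt{K/T}$. Its approximate solution moves by a fraction $\rho$ of a step at each iteration. Over one memory length, the subproblem receives $b/\rho$ samples and $K/\rho$ linear minimizations, which is what an inner loop of sliding would spend on it. The difficulty is that the averaged gradients are out of date and correlated with the iterates. We choose the averaging rate and a look-ahead point so that the effect of this delay is given by an exact identity (Lemma~\ref{lem:delay}). The remainder in that identity is a quantity $r_t$ that the algorithm can compute, and we use it to set the scale of the metric.

Several ingredients come from earlier work. Gradient averaging in FW is used by \citet{mokhtari20}, and single FW steps on a slowly changing regularized model by \citet{hazan12}. The look-ahead point is modeled on that of \citet{lan12}, and averaged centers appear in \citet{malitsky20} and \citet{li26}. Growing the metric with the movement of the iterates follows \citet{bach19} and \citet{ene21}, here in a multiplicative form familiar from online covering \citep{buchbinder09}. Balancing a step-size against observed errors follows \citet{rodomanov24a}.

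\subsection{The algorithm}

Given $T$ and $K$, let
\[
 \bar K\coloneqq\min\{K,T\},\qquad\rho\coloneqq\sqrt{\bar K/T},\qquad\theta\coloneqq\frac{\rho}{1+\rho},\qquad\tau_t\coloneqq1+\rho t.
\]
Set $a_0\coloneqq1$, $A_0\coloneqq1$, $B_0\coloneqq2$, and for $t\geq1$,
\[
 a_t\coloneqq\tau_t+1,\qquad A_t\coloneqq A_{t-1}+\rho\tau_t,\qquad B_t\coloneqq A_t+2\tau_t+1.
\]
The moving averages have weights $\omega_{0,t}\coloneqq(1-\theta)^t$ and $\omega_{s,t}\coloneqq\theta(1-\theta)^{t-s}$ for $s\in\llbracket1,t\rrbracket$, which sum to $1$. The metric has one scalar component and $n$ entry-wise components. With $e_1,\ldots,e_n$ the canonical basis, let
\[
 E_0\coloneqq I/D^2,\quad\pi_0\coloneqq1/2,\qquad E_j\coloneqq e_je_j^\top/R_j^2,\quad\pi_j\coloneqq1/(2n)\quad\text{for }j\in\llbracket1,n\rrbracket.
\]
Then $\|x-y\|_{E_j}\leq1$ for all $x,y\in\C$ and all $j$.

\begin{algorithm}[h]
\caption{Averaged-Model Frank-Wolfe (AMFW)}
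\label{alg}
\begin{algorithmic}[1]
\REQUIRE Start point $y_0\in\C$, integers $T,K,b\geq1$.
\STATE $g_0\leftarrow\tilde\nabla f(y_0)$, \ $z_0\leftarrow\argmin_{v\in\C}\langle g_0,v\rangle$
\STATE $x_0\leftarrow z_0$, \ $\bar g_0\leftarrow g_0$, \ $c_0,z_{-1}\leftarrow y_0$, \ $X_0,\mu_0,w_0,H_0\leftarrow0$
\FOR{$t=1$ \textbf{to} $T$}
\STATE $y_t\leftarrow z_{t-1}+(A_{t-1}/B_t)(x_{t-1}-z_{t-1})$, \ $g_t\leftarrow\tilde\nabla f(y_t)$
\STATE $d_{t-1}\leftarrow z_{t-1}-c_{t-1}$, \ $c_t\leftarrow c_{t-1}+\theta d_{t-1}$, \ $\bar g_t\leftarrow(1-\theta)\bar g_{t-1}+\theta a_tg_t$
\STATE $r_t\leftarrow2\theta\sum_{s=0}^{t-1}\omega_{s,t-1}a_s\langle g_t-g_s,z_{t-1}-z_{s-1}\rangle$\label{l:r}
\STATE $X_t\leftarrow X_{t-1}+r_t-\theta\|d_{t-1}\|_{H_{t-1}}^2$, \ $\mu_t\leftarrow\max\{\mu_{t-1},X_t/28\}$\label{l:mu}
\STATE $w_{t,j}\leftarrow\big(1+\frac{\theta}{14}\|d_{t-1}\|_{E_j}^2\big)w_{t-1,j}+\pi_j(\mu_t-\mu_{t-1})$ for $j\in\llbracket0,n\rrbracket$\label{l:w}
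\STATE $H_t\leftarrow\sum_{j=0}^nw_{t,j}E_j$\label{l:H}
\STATE $u_0\leftarrow z_{t-1}$\label{l:start}
\FOR{$k=0$ \textbf{to} $K-1$}
\STATE $\nabla Q_t(u_k)\leftarrow\bar g_t+H_t((1-\rho)z_{t-1}+\rho u_k-c_t)$
\STATE $p_k\leftarrow\argmin_{p\in\C}\langle\nabla Q_t(u_k),p\rangle$, \ $G_k\leftarrow\langle\nabla Q_t(u_k),u_k-p_k\rangle$
\STATE $u_{k+1}\leftarrow u_k+\frac{2}{k+2}(p_k-u_k)$
\ENDFOR
\STATE $v_t\leftarrow u_1$ if $K=1$, else $v_t\leftarrow u_k$ for an index $k\in\llbracket1,K-1\rrbracket$ minimizing $G_k$\label{l:end}
\STATE $z_t\leftarrow z_{t-1}+\rho(v_t-z_{t-1})$, \ $x_t\leftarrow x_{t-1}+(\rho\tau_t/A_t)(v_t-x_{t-1})$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The method is given in Algorithm~\ref{alg}. Lines~\ref{l:r}--\ref{l:H} update the diagonal matrix $H_t$, which may be zero since it is never inverted. Lines~\ref{l:start}--\ref{l:end} run $K$ steps of FW on
\[
 \min_{v\in\C}\left\{Q_t(v)\coloneqq\langle\bar g_t,v\rangle+\frac1{2\rho}\|(1-\rho)z_{t-1}+\rho v-c_t\|_{H_t}^2\right\}.
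\]
For $K=1$, this is the single call $v_t\leftarrow\argmin_{v\in\C}\langle\bar g_t+H_t(z_{t-1}-c_t),v\rangle$. The points $x_t,y_t,z_t,c_t$ are convex combinations of $y_0$ and oracle answers, so they belong to $\C$.

\subsection{Convergence under bounded variance}

\begin{theorem}
\label{th:main}
For all $T,K,b\geq1$, AMFW (Algorithm~\ref{alg}) satisfies
\[
 \E[f(x_T)]-\min_\C f\leq\frac{1660\,\mathcal{L}}{T\min\{K,T\}}+\frac{310\,\mathcal{S}}{\sqrt{bT}}.
\]
It makes $KT+1$ linear minimizations and evaluates $b(T+1)$ stochastic gradients at $T+1$ points of $\C$.
\end{theorem}

The proof uses the convexity of $f$, inequality~\eqref{smooth}, and the first two moments of the estimator. It does not need the individual functions $f_i$ to be convex or to have Lipschitz gradients.

\begin{remark}
By~\eqref{both}, the bound is $\mathcal{O}(LD^2/T^2+LD^2/(KT)+\sigma D/\sqrt{bT})$. None of these terms can be improved uniformly in $m$ and $n$. The first and third are the classical lower bounds for $T+1$ query points and $b(T+1)$ samples \citep{ny83}. For the second, take $f=(L/2)\|\cdot\|_2^2$ on the probability simplex with $n\geq2(KT+2)$. Every convex combination of $KT+2$ vertices then has error at least $L/(4(KT+2))$ \citep{jaggi13}. This applies to any method that starts at a vertex and combines the answers of $KT+1$ oracle calls.
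\end{remark}

\subsection{Convergence with the variance at a solution}

If the components are convex and smooth on the whole space, only the noise at $x^*$ matters. Bounds of this type for adaptive methods with projections are due to \citet{rodomanov24b}.

\begin{theorem}
\label{th:star}
Suppose that $\Lambda\succ0$ satisfies $0\leq\beta_{f_i}(x,y)\leq\frac12\|x-y\|_\Lambda^2$ for all $i$ and all $x,y\in\R^n$, and let $\mathcal{S}_*\coloneqq\inf_{P\succ0}\sigma_P(x^*)\sqrt{\Omega(P)}$. For all $T,K,b\geq1$, AMFW (Algorithm~\ref{alg}) satisfies
\[
 \E[f(x_T)]-\min_\C f\leq C\left(\frac{\Omega(\Lambda)}{T\min\{K,b,T\}}+\frac{\mathcal{S}_*}{\sqrt{bT}}\right),
\]
where $C$ is a universal constant.
\end{theorem}

\begin{remark}
If all the gradients $\nabla f_i(x^*)$ coincide, then $K=b=1$ gives the rate $\mathcal{O}(LD^2/T)$ of deterministic FW, hence $\mathcal{O}(1/\epsilon)$ stochastic gradients. Under a growth condition implied by these assumptions, \citet{xiao20} obtain $\mathcal{O}(1/\epsilon^2)$ for SFW and $\mathcal{O}(1/\epsilon^{3/2})$ for SCGS.
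\end{remark}

\subsection{Implementation}

No history has to be stored for Line~\ref{l:r}. Since $\sum_s\omega_{s,t}a_s=\tau_t$, expanding the inner product gives
\[
 \frac{r_t}{2\theta}=\langle\tau_{t-1}g_t-\bar g_{t-1},z_{t-1}\rangle-\Big\langle g_t,\sum_{s<t}\omega_{s,t-1}a_sz_{s-1}\Big\rangle+\sum_{s<t}\omega_{s,t-1}a_s\langle g_s,z_{s-1}\rangle,
\]
and both sums are moving averages. Apart from the oracles, an iteration takes $\mathcal{O}(Kn)$ operations and $\mathcal{O}(n)$ memory.

If no horizon is given, we run AMFW with $T=1,2,4,\ldots$ and report the output of the last completed run. Count each initialization as one iteration. After $t\geq2$ iterations in total, the last completed run has $T\geq t/5$. Both theorems therefore hold at every time $t\geq2$, with constants multiplied by at most $25$.

\section{An example with rare features}
\label{sec:example}

We compare the guarantees on sparse data with a power law, a standard illustration for AdaGrad \citep{duchi11}. Let $f_i(x)=\ln(1+\exp(-\langle\phi_i,x\rangle))$ with $\phi_i\in\{-1,0,1\}^n$, where feature $j$ is nonzero in at most a fraction $j^{-3}$ of the samples. Let $\C\subset[-R,R]^n$ be any compact convex set with $D=\Theta(R\sqrt n)$, where $R\geq1$ and $n\geq2$, and take $R_j=2R$.

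For $P=\diag(j^{-3/2})$, the mean of $\|\phi_i\|_{P^{-1}}^2$ is at most $\sum_jj^{-3/2}\leq3$. The first two derivatives of the logistic loss are bounded by $1$ and $1/4$. Hence $\sigma_P^2\leq3$ and, by the Cauchy-Schwarz inequality, $\nabla^2f\preceq P$. It follows that
\[
 \mathcal{L}\leq12R^2\ln(6n)\quad\text{and}\quad\mathcal{S}^2\leq36R^2\ln(6n).
\]
For $\epsilon\leq1$, AMFW thus needs $\mathcal{O}(R^2\ln(n)/\epsilon^2)$ stochastic gradients, without knowing which features are rare. When $L$, $G$, and $\sigma$ are of order one, the guarantees in Table~\ref{tab} are $n^2R^4/\epsilon^3$ for AdaSFW, $n^2R^4/\epsilon^2$ for SPIDER-FW, and $nR^2/\epsilon^2$ for SCGS. SPIDER-FW is affine invariant, so its bound may also be read in the norm $\|\cdot\|_P$. This gives $R^4/\epsilon^2$, which is still larger than ours by a factor $R^2/\ln n$.

\section{Final remarks}
\label{sec:final}

A fixed number of Frank-Wolfe steps and a fixed batch per iteration suffice for the optimal rate, provided that the subproblem is averaged over time. In this scheme, an unclipped entry-wise metric costs at most a constant factor over the Euclidean guarantee and can gain a polynomial factor.

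Our results concern a new algorithm with a specific metric, whereas~\eqref{old} allows any clipped diagonal metric. The numerical constants are large and have not been optimized, and we report no experiments. When $m$ is small enough to allow full gradients, variance reduction can use fewer samples. We do not know whether the factor $\ln(6n)$ can be removed while keeping both bounds in~\eqref{both}.

\appendix

\section{Proofs}
\label{apx}

We fix a smoothness matrix $\Lambda$ and a matrix $P\succ0$. Neither is used by the algorithm. Let
\begin{gather*}
 M\coloneqq10\Lambda+P,\qquad\epsilon_t\coloneqq f(x_t)-f(x^*),\qquad W_t\coloneqq\sum_{j=0}^nw_{t,j},\\
 \xi_t\coloneqq g_t-\nabla f(y_t),\qquad\nu_t\coloneqq\sum_{s=0}^t\omega_{s,t}a_s\xi_s,\qquad V\coloneqq\max_{0\leq t\leq T}a_t^2\,\E[\|\xi_t\|_{P^{-1}}^2],\\
 \mathcal{B}_t\coloneqq\theta\sum_{s=0}^{t-1}\omega_{s,t-1}B_s\,\beta_f(y_s,y_t)\geq0.
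\end{gather*}
We also set $d_T\coloneqq z_T-c_T$ and $c_{T+1}\coloneqq c_T+\theta d_T$. The parameters satisfy $\rho/2\leq\theta\leq\min\{\rho,1/2\}$, $\theta^2T\leq\bar K$, and
\begin{align}
 (1-\theta)\rho=\theta,\qquad(1-\theta)(1-\rho)=1-2\theta.\label{theta}
\end{align}
By induction,
\[
 \sum_{s=0}^t\omega_{s,t}a_s=\tau_t,\qquad\bar g_t=\sum_{s=0}^t\omega_{s,t}a_sg_s,\qquad c_t=\sum_{s=0}^t\omega_{s,t}z_{s-1}.
\]
Since $\tau_t^2-\tau_{t-1}^2\leq2\rho\tau_t$, we have $A_t\geq(\tau_t^2+1)/2$. Consequently, for all $t\in\llbracket0,T\rrbracket$,
\begin{align}
 B_t-a_t\geq a_t^2/2,\qquad a_t^2\leq4A_T,\qquad A_T\geq\bar KT/2.\label{AB}
\end{align}
The points $y_t$, $c_t$, and $z_{t-1}$ are determined before the batch of iteration $t$ is drawn, and $\xi_t$ has mean zero given the earlier batches. Thus $\E[\|\nu_t\|_{P^{-1}}^2]\leq V\sum_s\omega_{s,t}^2\leq V\min\{1,(1-\theta)^t+\theta\}$. Writing $\Xi\coloneqq\theta\sum_{t=0}^{T-1}\|\nu_t\|_{P^{-1}}^2$, we obtain
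\begin{align}
 \E[\|\nu_t\|_{P^{-1}}^2]\leq V,\qquad\E[\Xi]\leq(1+\theta^2T)V\leq2\bar KV.\label{nu}
\end{align}

\subsection{The subproblems}

The first lemma is a form of the standard duality gap estimate for FW \citep{jaggi13}.

\begin{lemma}
\label{lem:inner}
For all $t\in\llbracket1,T\rrbracket$ and $x\in\C$, we have $\langle\bar g_t+H_td_t,v_t-x\rangle\leq6\rho W_t/(K+2)$.
\end{lemma}

\begin{proof}
Note that $\nabla Q_t(v_t)=\bar g_t+H_td_t$. The Hessian of $Q_t$ is $\rho H_t$, and $\|x-y\|_{\rho H_t}^2\leq\Gamma\coloneqq\rho W_t$ on $\C$. If $K=1$, then $v_t=u_1=p_0$, so
\[
 \langle\nabla Q_t(u_1),u_1-x\rangle\leq\langle\nabla Q_t(u_1)-\nabla Q_t(u_0),u_1-x\rangle\leq\Gamma.
\]
Let $K\geq2$ and $\delta_k\coloneqq Q_t(u_k)-\min_\C Q_t$. For $k<K$, we have $\delta_k\leq G_k$ and
\[
 \frac{2G_k}{k+2}\leq\delta_k-\delta_{k+1}+\frac{2\Gamma}{(k+2)^2}.
\]
This gives $\delta_1\leq\Gamma/2$ and, by induction, $\delta_k\leq2\Gamma/(k+2)$ for $k\geq1$. Multiplying the display by $(k+1)(k+2)$ and summing,
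\[
 \sum_{k=1}^{K-1}2(k+1)G_k\leq6\delta_1+\sum_{k=2}^{K-1}2(k+1)\delta_k+2\Gamma(K-1)\leq6\Gamma(K-1).
\]
The coefficients on the left sum to $(K-1)(K+2)$, so the smallest $G_k$ is at most $6\Gamma/(K+2)$.
\end{proof}

\begin{lemma}
\label{lem:regret}
For all $t\in\llbracket0,T\rrbracket$, we have $\sum_{s=1}^t(\rho\langle\bar g_s,v_s-x^*\rangle+r_s)\leq35\mu_t$.
\end{lemma}

\begin{proof}
We have $z_s=c_s+d_s$ and $z_{s-1}=c_s+(1-\theta)d_{s-1}$. By~\eqref{theta},
\[
 \rho(v_s-x^*)=z_s-(1-\rho)z_{s-1}-\rho x^*=\rho(c_s-x^*)+d_s-(1-2\theta)d_{s-1}.
\]
For $H\succeq0$, using $c_{s+1}=c_s+\theta d_s$ and $\rho/\theta=1+\rho$,
\begin{align*}
 \rho\langle Hd_s,c_s-x^*\rangle&=\frac{1+\rho}{2}\left(\|c_{s+1}-x^*\|_H^2-\|c_s-x^*\|_H^2\right)-\frac{\rho\theta}{2}\|d_s\|_H^2,\\
 \langle Hd_s,d_s-(1-2\theta)d_{s-1}\rangle&\geq\frac{1-2\theta}{2}\left(\|d_s\|_H^2-\|d_{s-1}\|_H^2\right)+2\theta\|d_s\|_H^2.
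\end{align*}
Let $N_s(H)\coloneqq\frac{1+\rho}{2}\|c_{s+1}-x^*\|_H^2+\frac{1-2\theta}{2}\|d_s\|_H^2$. Adding the two lines with $H=H_s$ and applying Lemma~\ref{lem:inner},
\begin{align}
 \rho\langle\bar g_s,v_s-x^*\rangle\leq\frac{6\rho^2W_s}{K}+N_{s-1}(H_s)-N_s(H_s)-\frac32\theta\|d_s\|_{H_s}^2.\label{onestep}
\end{align}
The map $N_s$ is linear, and $0\leq N_s(E_j)\leq1+\rho/2-\theta\leq1$. The weights $w_{s,j}$ start at $0$ and are nondecreasing in $s$, so
\[
 \sum_{s=1}^t\big(N_{s-1}(H_s)-N_s(H_s)\big)\leq\sum_{s=1}^tN_{s-1}(H_s-H_{s-1})\leq W_t.
\]
Also $\sum_{s=1}^t6\rho^2W_s/K\leq6W_t$ because $\rho^2T\leq K$. Let $\Sigma_t\coloneqq\theta\sum_{s=0}^{t-1}\|d_s\|_{H_s}^2$. Line~\ref{l:w} gives $W_t=\mu_t+\Sigma_t/14$, so summing~\eqref{onestep} yields
\[
 \sum_{s=1}^t\rho\langle\bar g_s,v_s-x^*\rangle\leq7W_t-\frac32\Sigma_t=7\mu_t-\Sigma_t.
\]
Finally, $\sum_{s=1}^tr_s-\Sigma_t=X_t\leq28\mu_t$ by Line~\ref{l:mu}.
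\end{proof}

\subsection{The effect of averaging}

It is convenient to record a point together with a mass. For $x\in\R^n$, let $\hat x\coloneqq(x,1)\in\R^{n+1}$, and let $\mathcal{K}\coloneqq\{\alpha\hat x\mid\alpha\geq0,\ x\in\C\}$. This is a convex cone. Define
\[
 U_s\coloneqq B_s\hat y_s-2a_s\hat z_{s-1},\qquad\bar U_t\coloneqq A_t\hat x_t-\tau_t\hat z_t,
\]
so that $U_0=\bar U_0=0$.

\begin{lemma}
\label{lem:cone}
For all $t\in\llbracket0,T\rrbracket$, we have $U_t,\bar U_t\in\mathcal{K}$ and $\bar U_t=\sum_{s=0}^t\omega_{s,t}U_s$. For $t\geq1$,
\begin{align}
 U_t=\bar U_{t-1}+(1+\rho)(\tau_t-1)\hat z_{t-1}.\label{U}
\end{align}
\end{lemma}

\begin{proof}
The updates of $x_t$ and $z_t$ give
\[
 \bar U_t-\bar U_{t-1}=\rho\tau_t\hat v_t-\tau_t\hat z_t+\tau_{t-1}\hat z_{t-1}=\rho(\tau_t-1)\hat z_{t-1},
\]
so $\bar U_t\in\mathcal{K}$. The definition of $y_t$ gives
\[
 B_t\hat y_t=A_{t-1}\hat x_{t-1}+(\rho\tau_t+2\tau_t+1)\hat z_{t-1}=\bar U_{t-1}+(3\tau_t+\rho\tau_t+1-\rho)\hat z_{t-1}.
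\]
Subtracting $2(\tau_t+1)\hat z_{t-1}$ proves~\eqref{U}, and hence $U_t\in\mathcal{K}$. Since $\theta(1+\rho)=\rho$, we get $\bar U_t=(1-\theta)\bar U_{t-1}+\theta U_t$, which proves the remaining claim.
\end{proof}

\begin{lemma}
\label{lem:delay}
For all $t\in\llbracket0,T\rrbracket$,
\[
 A_t\E[\epsilon_t]\leq\E\left[\sum_{s=1}^t\big(\rho\langle\bar g_s,v_s-x^*\rangle+r_s-\mathcal{B}_s\big)\right]+4D_\Lambda^2+D_P\sqrt V.
\]
\end{lemma}

\begin{proof}
Let $h_s$ be the linear form on $\R^{n+1}$ with $h_s(\hat x)=f(y_s)-f(x^*)+\langle g_s,x-y_s\rangle$. By convexity and unbiasedness, $\E[h_s(\hat x^*)]\leq0$. Define
\[
 \Phi_t\coloneqq\sum_{s=0}^t\omega_{s,t}\,h_s(U_s+a_s\hat z_t).
\]
We claim that for $t\geq1$,
\begin{align}
 \Phi_t-\Phi_{t-1}=\rho\sum_{s=0}^t\omega_{s,t}a_sh_s(\hat v_t)+\theta\sum_{s=0}^{t-1}\omega_{s,t-1}(h_t-h_s)(U_s+2a_s\hat z_{t-1}).\label{identity}
\end{align}
Substitute $\hat z_t=\rho\hat v_t+(1-\rho)\hat z_{t-1}$ in $\Phi_t$. The terms in $\hat v_t$ form the first sum in~\eqref{identity}. For $s<t$, the remaining argument of $h_s$ is, by~\eqref{theta},
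\[
 \omega_{s,t}\big(U_s+(1-\rho)a_s\hat z_{t-1}\big)=\omega_{s,t-1}(U_s+a_s\hat z_{t-1})-\theta\omega_{s,t-1}(U_s+2a_s\hat z_{t-1}).
\]
For $s=t$, it is, by Lemma~\ref{lem:cone},
\[
 \theta\big(U_t+(1-\rho)a_t\hat z_{t-1}\big)=\theta(\bar U_{t-1}+2\tau_{t-1}\hat z_{t-1})=\theta\sum_{s=0}^{t-1}\omega_{s,t-1}(U_s+2a_s\hat z_{t-1}).
\]
This proves~\eqref{identity}.

Since $h_s(\hat v_t)=h_s(\hat x^*)+\langle g_s,v_t-x^*\rangle$, the first term on the right of~\eqref{identity} has expectation at most $\E[\rho\langle\bar g_t,v_t-x^*\rangle]$. For the second, note that
\begin{align*}
 U_s+2a_s\hat z_{t-1}&=B_s\hat y_s+2a_s(\hat z_{t-1}-\hat z_{s-1}),\\
 (h_t-h_s)(\hat y_s)&=-\beta_f(y_s,y_t)+\langle\xi_t,y_s-y_t\rangle.
\end{align*}
Its expectation is therefore $\E[r_t-\mathcal{B}_t]$. Moreover, $\Phi_0=h_0(\hat z_0)\leq h_0(\hat x^*)$ by the choice of $z_0$. Hence $\E[\Phi_t]$ is at most the expectation of the sum in the statement.

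It remains to compare $A_t\epsilon_t$ with $\Phi_t$. By Lemma~\ref{lem:cone}, there are points $x_s'\in\C$ with $U_s+a_s\hat z_t=(B_s-a_s)\hat x_s'$, and $A_t\hat x_t=\sum_s\omega_{s,t}(B_s-a_s)\hat x_s'$. By the definition of $U_s$,
\[
 (B_s-a_s)(x_s'-y_s)=a_s(z_t-2z_{s-1}+y_s),
\]
so~\eqref{AB} gives $\frac12(B_s-a_s)\|x_s'-y_s\|_\Lambda^2\leq4D_\Lambda^2$. By convexity and~\eqref{smooth},
\[
 A_t\epsilon_t\leq\sum_{s=0}^t\omega_{s,t}(B_s-a_s)(f(x_s')-f(x^*))\leq\Phi_t+4D_\Lambda^2-\sum_{s=0}^t\omega_{s,t}a_s\langle\xi_s,z_t-2z_{s-1}+y_s\rangle.
\]
As $\langle\xi_s,x^*-2z_{s-1}+y_s\rangle$ has mean zero, the last sum has expectation $\E[\langle\nu_t,z_t-x^*\rangle]$. Its absolute value is at most $D_P\sqrt V$ by~\eqref{nu}.
\end{proof}

\begin{lemma}
\label{lem:interval}
There is a random variable $\mathcal{N}\geq0$ with $\E[\mathcal{N}]\leq28\bar KV+20D_P^2$ such that, for every interval $J\subset\llbracket1,T\rrbracket$,
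\[
 \sum_{t\in J}r_t\leq\frac45\sum_{t\in J}\mathcal{B}_t+\theta\sum_{t\in J}\|d_{t-1}\|_M^2+10D_\Lambda^2+\mathcal{N}.
\]
\end{lemma}

\begin{proof}
Write $r_t=r_t'+r_t''$, where $r_t'$ is defined like $r_t$ with each $g_s$ replaced by $\nabla f(y_s)$, and $r_t''$ with each $g_s$ replaced by $\xi_s$. Let $\Delta_{s,t}\coloneqq z_{t-1}-z_{s-1}$.

\emph{Exact gradients.} Suppose that $\alpha>0$ is such that $p\coloneqq y_s+(\alpha a_s/B_s)\Delta_{s,t}\in\C$. We bound $f(p)$ from below by convexity at $y_t$ and from above by~\eqref{smooth} at $y_s$. After multiplying by $B_s\geq a_s^2/2$, this reads
\begin{align}
 \alpha a_s\langle\nabla f(y_t)-\nabla f(y_s),\Delta_{s,t}\rangle\leq B_s\beta_f(y_s,y_t)+\alpha^2\|\Delta_{s,t}\|_\Lambda^2.\label{three}
\end{align}
We have $B_s\hat p=U_s-(\alpha-2)a_s\hat z_{s-1}+\alpha a_s\hat z_{t-1}$. By Lemma~\ref{lem:cone}, $\alpha=2$ is always allowed. If $\tau_s\geq3$, then $\tau_s-1\geq a_s/2$, so~\eqref{U} shows that $\alpha=5/2$ is allowed, and we multiply~\eqref{three} by $4/5$. If $\tau_s<3$, we take $\alpha=2$. In this case $A_s\leq1+(\tau_s-1)\tau_s\leq7$, so $B_s\leq14$ and $B_s\beta_f(y_s,y_t)\leq7D_\Lambda^2$. In both cases,
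\begin{align}
 2a_s\langle\nabla f(y_t)-\nabla f(y_s),\Delta_{s,t}\rangle\leq\frac45B_s\beta_f(y_s,y_t)+5\|\Delta_{s,t}\|_\Lambda^2+\frac75D_\Lambda^2\,\mathbf{1}_{\{\tau_s<3\}}.\label{pair}
\end{align}
We multiply~\eqref{pair} by $\theta\omega_{s,t-1}$ and sum over $s<t$ and $t\in J$. The total weight of an index $s$ is at most $1$ if $s=0$ and at most $\theta$ otherwise. Fewer than $2/\rho$ positive indices have $\tau_s<3$, so the last term contributes at most $3\cdot\frac75D_\Lambda^2\leq5D_\Lambda^2$.

For the middle term, let $S_t\coloneqq\sum_{s=0}^t\omega_{s,t}\|z_{s-1}-c_t\|_\Lambda^2\leq D_\Lambda^2$. Since $c_t$ is the weighted mean of the points $z_{s-1}$,
\[
 \sum_{s<t}\omega_{s,t-1}\|\Delta_{s,t}\|_\Lambda^2=\|d_{t-1}\|_\Lambda^2+S_{t-1},\qquad S_t=(1-\theta)S_{t-1}+\theta(1-\theta)\|d_{t-1}\|_\Lambda^2.
\]
Thus $\theta S_{t-1}\leq S_{t-1}-S_t+\theta\|d_{t-1}\|_\Lambda^2$, which telescopes over $J$. Altogether,
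\begin{align}
 \sum_{t\in J}r_t'\leq\frac45\sum_{t\in J}\mathcal{B}_t+10\theta\sum_{t\in J}\|d_{t-1}\|_\Lambda^2+10D_\Lambda^2.\label{signal}
\end{align}

\emph{Noise.} Let $q_t\coloneqq\sum_{s=0}^t\omega_{s,t}a_s\langle\xi_s,c_t-z_{s-1}\rangle$. Then $q_0=0$ and
\begin{align}
 q_t=(1-\theta)q_{t-1}+\theta(1-\theta)\langle\nu_{t-1},d_{t-1}\rangle+\theta a_t\langle\xi_t,c_t-z_{t-1}\rangle.\label{q}
\end{align}
Using $\Delta_{s,t}=d_{t-1}+c_{t-1}-z_{s-1}$ and then eliminating $\theta q_{t-1}$ with~\eqref{q},
\begin{align*}
 r_t''&=2\theta\Big\langle\xi_t,\sum_{s<t}\omega_{s,t-1}a_s\Delta_{s,t}\Big\rangle-2\theta\langle\nu_{t-1},d_{t-1}\rangle-2\theta q_{t-1}\\
 &=2\theta\langle\xi_t,\psi_t\rangle-2\theta(2-\theta)\langle\nu_{t-1},d_{t-1}\rangle+2(q_t-q_{t-1}),
\end{align*}
where $\psi_t\coloneqq\sum_{s<t}\omega_{s,t-1}a_s\Delta_{s,t}+a_t(z_{t-1}-c_t)$. The vector $\psi_t$ is determined before batch $t$, and $\|\psi_t\|_P\leq2a_tD_P$. Consider the martingales
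\[
 Y_t\coloneqq2\theta\sum_{s=1}^t\langle\xi_s,\psi_s\rangle,\qquad Y_t'\coloneqq\theta\sum_{s=1}^ta_s\langle\xi_s,c_s-z_{s-1}\rangle.
\]
Since $4|\langle\nu,d\rangle|\leq\|d\|_P^2+4\|\nu\|_{P^{-1}}^2$, for every interval $J$ we have
\begin{align}
 \sum_{t\in J}r_t''\leq\theta\sum_{t\in J}\|d_{t-1}\|_P^2+\mathcal{N},\qquad\mathcal{N}\coloneqq4\Xi+2\max_{t\leq T}|Y_t|+4\max_{t\leq T}|q_t|.\label{noise}
\end{align}
Adding~\eqref{signal} and~\eqref{noise} gives the stated inequality.

To bound $\E[\mathcal{N}]$, we unroll~\eqref{q}:
\[
 q_t=\sum_{s=1}^t\theta(1-\theta)^{t-s+1}\langle\nu_{s-1},d_{s-1}\rangle+\sum_{s=1}^t(1-\theta)^{t-s}(Y_s'-Y_{s-1}').
\]
The Cauchy-Schwarz inequality on the first sum and summation by parts on the second give $|q_t|\leq D_P\sqrt\Xi+2\max_{s\leq T}|Y_s'|$. By Doob's $L^2$ inequality and $\theta^2T\leq\bar K$,
\[
 \E\Big[\max_{t\leq T}|Y_t|\Big]\leq8D_P\sqrt{\bar KV},\qquad\E\Big[\max_{t\leq T}|Y_t'|\Big]\leq2D_P\sqrt{\bar KV}.
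\]
With~\eqref{nu}, we conclude that $\E[\mathcal{N}]\leq8\bar KV+40D_P\sqrt{\bar KV}\leq28\bar KV+20D_P^2$.
\end{proof}

\subsection{The adaptive metric}

\begin{lemma}
\label{lem:scale}
For all $t\in\llbracket0,T\rrbracket$, we have $28\mu_t\leq45\,\Omega(M)+\frac45\sum_{s=1}^t\mathcal{B}_s+\mathcal{N}$.
\end{lemma}

\begin{proof}
Write $\Omega\coloneqq\Omega(M)>0$. The claim is clear if $\mu_t\leq\Omega$. Otherwise, let $t_0\geq1$ be the first index with $\mu_{t_0}>\Omega$, and choose $t_1\in\llbracket t_0,t\rrbracket$ with $X_{t_1}=28\mu_t$. Then $X_{t_0-1}\leq28\Omega$. Lemma~\ref{lem:interval} holds for all intervals simultaneously, so we may apply it to $\llbracket t_0,t_1\rrbracket$. Since $\theta\|d_{t_0-1}\|_M^2\leq\Omega$ and $10D_\Lambda^2\leq\Omega$, we obtain
\begin{align}
 28\mu_t\leq30\,\Omega+\frac45\sum_{s=1}^t\mathcal{B}_s+\mathcal{N}+\theta\sum_{s=t_0}^{t_1-1}\left(\|d_s\|_M^2-\|d_s\|_{H_s}^2\right).\label{level}
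\end{align}
We show that the last term is at most $15\Omega$. Let
\[
 \ell_j\coloneqq\theta\sum_{s=t_0}^{t_1-1}\|d_s\|_{E_j}^2,\qquad Z\coloneqq\sum_{j=0}^n\pi_j\exp(\ell_j/15)\geq1.
\]
By Line~\ref{l:w}, $w_{t_0,j}\geq\pi_j\mu_{t_0}\geq\pi_j\Omega$, and for $s\geq t_0$,
\[
 w_{s,j}\geq\tilde w_{s,j}\coloneqq\pi_j\Omega\prod_{i=t_0}^{s-1}\left(1+\frac\theta{14}\|d_i\|_{E_j}^2\right).
\]
Since $1+x/14\geq\exp(x/15)$ for $x\in[0,1/2]$, it follows that
\begin{align}
 \theta\sum_{s=t_0}^{t_1-1}\|d_s\|_{H_s}^2\geq14\sum_{j=0}^n(\tilde w_{t_1,j}-\tilde w_{t_0,j})\geq14\,\Omega(Z-1).\label{diss}
\end{align}
On the other hand, $1+\ln2\leq2$ and $1+\ln(2n)\leq\ln(6n)$. By~\eqref{omega}, there are thus $\alpha_0,\ldots,\alpha_n\geq0$ with $M\preceq\sum_j\alpha_jE_j$ and $\sum_j\alpha_j(1+\ln(1/\pi_j))\leq\Omega$. The definition of $Z$ gives $\ell_j\leq15(\ln(1/\pi_j)+\ln Z)$, and $\ln Z\leq1+(Z-1)/2$. Hence
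\[
 \theta\sum_{s=t_0}^{t_1-1}\|d_s\|_M^2\leq\sum_{j=0}^n\alpha_j\ell_j\leq15\,\Omega+\frac{15}{2}\Omega(Z-1).
\]
Subtracting~\eqref{diss} and substituting in~\eqref{level} completes the proof.
\end{proof}

\subsection{The convergence rates}

\begin{lemma}
\label{lem:master}
For every smoothness matrix $\Lambda$, every $P\succ0$, and all $t\in\llbracket0,T\rrbracket$,
\[
 A_t\E[\epsilon_t]\leq830\,\Omega(\Lambda)+83\,\Omega(P)+36\bar KV.
\]
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:regret} and~\ref{lem:delay}, and then Lemma~\ref{lem:scale} multiplied by $5/4$,
\begin{align*}
 A_t\E[\epsilon_t]&\leq\E\Big[35\mu_t-\sum_{s=1}^t\mathcal{B}_s\Big]+4D_\Lambda^2+D_P\sqrt V\\
 &\leq\frac54\left(45\,\Omega(M)+28\bar KV+20D_P^2\right)+4D_\Lambda^2+\frac{D_P^2+V}{2}.
\end{align*}
Since $D_P^2\leq\Omega(M)$ and $10D_\Lambda^2\leq\Omega(M)$, this is at most $83\,\Omega(M)+36\bar KV$. Finally, $\Omega(M)\leq10\,\Omega(\Lambda)+\Omega(P)$.
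\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $\gamma>0$ and apply Lemma~\ref{lem:master} with $\gamma P$ in place of $P$. By~\eqref{AB} and independence within a batch, $V\leq4A_T\sigma_P^2/(\gamma b)$. Dividing by $A_T\geq\bar KT/2$,
\[
 \E[\epsilon_T]\leq\frac{1660\,\Omega(\Lambda)}{\bar KT}+\frac{166\gamma\,\Omega(P)}{\bar KT}+\frac{144\bar K\sigma_P^2}{\gamma b}.
\]
The infimum over $\gamma$ of the last two terms is $2\sqrt{166\cdot144}\,\sigma_P\sqrt{\Omega(P)/(bT)}$, and $2\sqrt{166\cdot144}\leq310$. The iterates do not depend on $\Lambda$ or $P$, so we may take the infimum over both.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:star}]
The assumption implies $\|\nabla f_i(x)-\nabla f_i(y)\|_{\Lambda^{-1}}^2\leq2\beta_{f_i}(x,y)$ for all $x,y\in\R^n$ \citep[Theorem~2.1.5]{nesterov18}. Let $P\succ0$, $\gamma\coloneqq4320\bar K/b$, and $P'\coloneqq P+\gamma\Lambda$. For $x,y\in\C$, write
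\[
 \nabla f_i(y)=\nabla f_i(x^*)+(\nabla f_i(x)-\nabla f_i(x^*))+(\nabla f_i(y)-\nabla f_i(x)).
\]
We bound the variances of the last two terms by their second moments. Since $\beta_f(x,x^*)\leq f(x)-f(x^*)$ by optimality of $x^*$,
\begin{align}
 \sigma_{P'}(y)^2\leq3\sigma_P(x^*)^2+\frac3\gamma\left(2(f(x)-f(x^*))+\|y-x\|_\Lambda^2\right).\label{var}
\end{align}
For $t\geq1$, we have $B_t-A_{t-1}\leq3a_t$ and $B_t\geq a_t^2/2$, so $a_t\|y_t-x_{t-1}\|_\Lambda\leq6D_\Lambda$. Also,
\[
 a_t^2\leq(\tau_{t-1}+2)^2\leq5(\tau_{t-1}^2+1)\leq10A_{t-1}.
\]
Let $F\coloneqq\max_{0\leq t\leq T}A_t\E[\epsilon_t]$, which is finite. Apply~\eqref{var} with $(x,y)=(x_{t-1},y_t)$ for $t\geq1$, and with $(x,y)=(x^*,y_0)$ for $t=0$. The constant $V$ associated with $P'$ then satisfies
\[
 bV\leq12A_T\sigma_P(x^*)^2+\frac{60F+108\,\Omega(\Lambda)}{\gamma}.
\]
Lemma~\ref{lem:master}, applied with $P'$ for all $t\leq T$, gives
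\[
 F\leq(831+83\gamma)\Omega(\Lambda)+83\,\Omega(P)+\frac{432\bar KA_T\sigma_P(x^*)^2}{b}+\frac F2.
\]
We move $F/2$ to the left and divide by $A_T\geq\bar KT/2$ to obtain
\[
 \E[\epsilon_T]\leq\frac{4(831+83\gamma)\Omega(\Lambda)}{\bar KT}+\frac{332\,\Omega(P)}{\bar KT}+\frac{864\bar K\sigma_P(x^*)^2}{b}.
\]
Since $\gamma/\bar K=4320/b$, the first term is at most a universal constant times $\Omega(\Lambda)/(T\min\{K,b,T\})$. Optimizing over the scale of $P$, and then over $P$, bounds the other two by a universal constant times $\mathcal{S}_*/\sqrt{bT}$.
\end{proof}

\end{document}
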